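\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Efficient Regression in Metric Spaces\\ via a Local Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlieb, Kontorovich and Krauthgamer showed that structural risk minimization over perturbed Lipschitz functions can be performed within additive error $\eta$ in time $\eta^{-O(d)}n\ln^3 n$, on $n$ samples from a metric space of doubling dimension $d$. Their proof combines a spanner of small degree and hop-diameter with a solver for packing-covering linear programs. We give a short, self-contained proof that uses neither. Each sample point is charged for its worst violation of the Lipschitz condition against a net, and the resulting function is minimized over a cube by subgradient descent. One argument covers both the absolute and the squared loss, and the runtime improves to $\eta^{-O(d)}n\ln n$.
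\end{abstract}

\section{Introduction}

In regression, a learner predicts a real label from a finite set of labeled examples. When the examples come from a metric space $(\X,\rho)$ with no further structure, the Lipschitz constant is a natural measure of a predictor's complexity, and the learner must balance it against the fit to the data.

We work in the agnostic model. The pairs $(x_1,y_1),\ldots,(x_n,y_n)$ are drawn independently from an arbitrary distribution $\mu$ on $\X\times[0,1]$. For a fixed $q\in\{1,2\}$, the empirical and expected risks of a hypothesis $h$ are
\[
R_n(h)=\frac1n\sum_{i=1}^n|h(x_i)-y_i|^q,
\qquad
R(h)=\mathbb{E}_{(x,y)\sim\mu}|h(x)-y|^q .
\]
Gottlieb, Kontorovich and Krauthgamer \cite{GKK} bounded $R(h)$ by an explicit quantity $Q(h,L,\eps)$ whenever $h$ is uniformly $\eps$-close to an $L$-Lipschitz function. Their main result \cite[Theorem 3.1]{GKK} is that $Q$ can be minimized over all three arguments, within additive error $\eta$, in time $\eta^{-O(d)}n\ln^3n$. Here $d$ is the doubling dimension of $\X$.

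\paragraph*{Our contribution}
We give a simpler proof of this theorem, with $\ln n$ in place of $\ln^3n$ (Theorem~\ref{thm:main}).

The original proof starts from a program with $\Theta(n^2)$ Lipschitz constraints and keeps those on the edges of a spanner. It rewrites the program in packing-covering form and calls Young's approximate solver \cite{Young}. Since the solver's errors accumulate along paths, the spanner needs small hop-diameter as well as small degree. This is arranged by augmenting the spanner of \cite{GR}, using heavy paths and biased skip lists. A further reduction handles the squared loss.

Our proof has three steps.
\begin{enumerate}
\item Replace the constraints by a convex penalty that compares each sample point directly with a net. Any solution, however inaccurate, can be turned into a valid hypothesis at a cost already paid by its penalty.
\item Observe that the penalty is local. All values lie in $[0,1]$, so only net points within distance $1/L$ matter, and there are $\eta^{-O(d)}$ of them.
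\item Run subgradient descent. By locality, the number of steps does not depend on $n$.
\end{enumerate}
No external algorithm or theorem is invoked in this proof; the net construction and the convergence of the descent are both proved here. For completeness, we also show how to evaluate the hypothesis in logarithmic time (Theorem~\ref{thm:eval}), and derive the risk bound of \cite{GKK} directly from Hoeffding's inequality (Theorem~\ref{thm:risk}). Theorem~\ref{thm:main} depends on neither of these.

\paragraph*{Paper outline}
Section~\ref{sec:tech} fixes notation and states a lemma on nets, which is proved in Appendix~\ref{sec:nets}. Section~\ref{sec:alg} proves the main theorem. Sections~\ref{sec:ext} and~\ref{sec:risk} treat prediction and generalization.

\paragraph*{Related work}
The closest work is \cite{GKK}, which builds on von Luxburg and Bousquet \cite{LB} and contains the only earlier proof of the theorem that we know of. We retain its grid search over $L$ and $\eps$. A net at scale $\eta/L$, rescaling by $1+\eta$, and the McShane--Whitney extension \cite{McShane,Whitney} all appear in its analysis \cite[Lemma 3.2]{GKK}; here the net carries the variables of the program. Later algorithms for related smoothing problems also rely on specialized solvers: packing-covering solvers in \cite{AGK}, and Laplacian solvers with multiplicative weights in \cite{ZBKM}. Sheehy \cite{Sheehy} computes approximate extensions of a given Lipschitz function in doubling metrics. Hong, Ghoukasian and Kratsios \cite{HGK} apply Lipschitz envelopes to locally averaged labels; they assume additive noise and do not minimize empirical risk. In Gaussian space, Lange, Marcussen and Vasilyan \cite{LMV} control an average Lipschitz defect and then repair the hypothesis, and they too use boundedness to dispose of distant pairs.

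Our tools are standard. Exact penalties are classical \cite{Zangwill}, and penalizing followed by rounding is familiar from optimal transport \cite{JST}. Lemma~\ref{lem:descent} is Zinkevich's analysis of gradient descent \cite{Zinkevich} with per-coordinate step sizes, as in \cite{SM,DHS}. Lemma~\ref{lem:nets} is a bounded-depth version of the net hierarchies of \cite{KL,HM}. What we add is the penalty \eqref{eq:V}, with which these tools suffice.

\section{Technical background}
\label{sec:tech}

We assume $n\ge2$. Distance evaluations and elementary operations on reals take unit time. Points have identifiers that can be compared, so the set $S$ of distinct sample points is found by sorting. The same point may occur with several labels.

\paragraph*{Lipschitz functions and perturbations}
As in \cite{GKK}, the space $\X$ is scaled to have diameter $1$. Let $\cH_L$ consist of all $g:\X\to[0,1]$ with $|g(x)-g(x')|\le L\rho(x,x')$ for all $x,x'$. Let $\cH_{L,\eps}$ consist of all $h:\X\to[0,1]$ with $\|h-g\|_\infty\le\eps$ for some $g\in\cH_L$. For $\eps\ge1$, this class contains every function from $\X$ to $[0,1]$.

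\paragraph*{Doubling dimension}
We write $d=\log_2\lambda$, where $\lambda$ is the least integer such that any closed ball is contained in a union of $\lambda$ closed balls of half its radius. Since $\X$ has more than one point, $d\ge1$. We use the following \emph{packing bound}: a ball of radius $r'\ge r$ contains at most $(4r'/r)^d$ points with pairwise distances greater than $r$. Indeed, halving $\lceil\log_2(2r'/r)\rceil$ times covers it by at most that many balls of radius $r/2$, and each of them holds at most one of the points.

\paragraph*{Nets}
An \emph{$r$-net} of $S$ is a set $N\subseteq S$ with pairwise distances greater than $r$, such that each point of $S$ is within distance $r$ of $N$.

\begin{lemma}\label{lem:nets}
Let $K\ge2$ and $J\ge1$. In time $K^{O(d)}nJ$ one can compute, for all $k=0,\ldots,J$, a $2^{-k}$-net $N_k$ of $S$ and the lists
\[
B_k(x)=\{v\in N_k:\rho(x,v)\le K2^{-k}\},\qquad x\in S.
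\]
Each list has at most $(4K)^d$ members. Afterwards, the lists of any other $x\in\X$ can be computed in time $K^{O(d)}J$.
\end{lemma}

\section{Regression algorithm}
\label{sec:alg}

Fix a confidence level $\delta\in(0,1)$ and a precision $\eta\in(0,\frac14)$, and put $a=2q-1\le3$. The objective is the risk bound of \cite[Theorem 5.1]{GKK},
\[
Q(h,L,\eps)=R_n(h)+4a\eps+\Phi(L,\eps),
\]
where
\begin{equation}\label{eq:Phi}
\Phi(L,\eps)=
\sqrt{\frac{32\ln\frac{8}{a\eps}}{n}}
\left(\frac{16q^{3/2}L}{a\eps}\right)^{1+d}
+\sqrt{\frac{\ln\log_2(2L^{1+d})}{n}}
+3\sqrt{\frac{\ln\frac{4}{\delta\eta}}{2n}} .
\end{equation}
Call $(h,L,\eps)$ \emph{admissible} if $L\ge1$, $0<\eps\le8/a$ and $h\in\cH_{L,\eps}$. This allows every $\eps$ for which \eqref{eq:Phi} is defined.

\begin{theorem}\label{thm:main}
For every sample, a deterministic algorithm running in time $\eta^{-O(d)}n\ln n$ finds an admissible triple $(\tilde h,\tilde L,\tilde\eps)$ such that
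\[
Q(\tilde h,\tilde L,\tilde\eps)\le Q(h^*,L^*,\eps^*)+\eta
\]
for all admissible $(h^*,L^*,\eps^*)$.
\end{theorem}

\begin{rem}
The proof uses only two properties of $\Phi$:
\begin{itemize}
\item[(P1)] $\Phi$ is nondecreasing in $L$ and nonincreasing in $\eps$;
\item[(P2)] $\Phi(L,\eps)\ge\Phi(1,\eps)+1$ whenever $L\ge2n$ and $\eps\le1$.
\end{itemize}
The first is visible in \eqref{eq:Phi}. For the second, the first term of \eqref{eq:Phi} equals $C_\eps L^{1+d}/\sqrt n$ with $C_\eps\ge2$, and $L^{1+d}-1\ge\sqrt n$. In \cite[Section 3]{GKK}, the middle term of \eqref{eq:Phi} is absorbed into a factor $1+o(1)$ on the first. Both properties persist if the middle term is dropped and the first is multiplied by any $\kappa_n\ge\frac12$, so the theorem covers that form of $Q$ too.
\end{rem}

\subsection{Motivation and construction}

Set $\beta=\eta/50$, and apply Lemma~\ref{lem:nets} once, with $K=2/\beta$ and $J=\lceil\log_2(2n/\beta)\rceil$. For now, fix $L\in[1,2n]$ and $\eps>0$; we wish to compete with the best hypothesis in $\cH_{L,\eps}$. Take the level $k\le J$ with $\beta/2<L2^{-k}\le\beta$, and write $N=N_k$ and $B(x)=B_k(x)$. Then
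\begin{align}
&\text{every $x\in S$ has some $v\in N$ with } L\rho(x,v)\le\beta, \label{eq:near}\\
&\text{every $x\in\X$ and $v\in N\setminus B(x)$ satisfy } L\rho(x,v)>1. \label{eq:far}
\end{align}

We use a variable $t_x\in[0,1]$ for the hypothesis at each $x\in S$, and a variable $z_v\in[0,1]$ for the underlying Lipschitz function at each $v\in N$. These ought to satisfy $|t_x-z_v|\le L\rho(x,v)+\eps$. Instead of enforcing this, we charge $x$ for its largest violation,
\begin{equation}\label{eq:V}
V_x(t,z)=\max\Big\{0,\ \max_{v\in N}\big(|t_x-z_v|-L\rho(x,v)-\eps\big)\Big\},
\end{equation}
and consider the convex program
\begin{equation}\label{eq:program}
\boxed{\ \text{Minimize}\quad
F(t,z)=\frac1n\sum_{i=1}^n\Big(|t_{x_i}-y_i|^q+2V_{x_i}(t,z)\Big)
\quad\text{over }[0,1]^S\times[0,1]^N.\ }
\end{equation}
By \eqref{eq:far}, the inner maximum in \eqref{eq:V} may be restricted to $v\in B(x)$. Each summand of $F$ therefore involves at most $D=1+\max_{x\in S}|B(x)|\le\eta^{-O(d)}$ variables.

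\begin{lemma}\label{lem:repair}
\begin{itemize}
\item[(i)] $\min F\le R_n(h^*)$ for every $h^*\in\cH_{L,\eps}$.
\item[(ii)] From any $(t,z)$ in the cube one obtains $h\in\cH_{L,\eps+2\beta}$ with $R_n(h)\le F(t,z)$. Its values on $S$ can be computed in time $O(nD)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $g^*\in\cH_L$ within $\eps$ of $h^*$, and set $t_x=h^*(x)$ and $z_v=g^*(v)$. Then every $V_x$ vanishes, so $F(t,z)=R_n(h^*)$.

(ii) Define
\begin{equation}\label{eq:g}
g(x)=\min\Big\{1,\ \min_{v\in N}\big(z_v+L\rho(x,v)\big)\Big\},\qquad x\in\X.
\end{equation}
This is a minimum of nonnegative $L$-Lipschitz functions, capped at $1$, so $g\in\cH_L$ for any $z$. Let $x\in S$. We have $t_x\le1$, and $t_x\le z_v+L\rho(x,v)+\eps+V_x$ for all $v\in N$. Hence
\[
t_x\le g(x)+\eps+V_x .
\]
In the other direction, the point $v$ from \eqref{eq:near} gives
\[
g(x)\le z_v+\beta\le t_x+\eps+2\beta+V_x .
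\]
Let $h(x)$ be the number closest to $t_x$ among those within $\eps+2\beta$ of $g(x)$. The two displays show that $|h(x)-t_x|\le V_x$. Also $h(x)\in[0,1]$, since it lies between $t_x$ and $g(x)$. Setting $h=g$ outside $S$ gives $h\in\cH_{L,\eps+2\beta}$. The loss $s\mapsto|s-y_i|^q$ is $2$-Lipschitz on $[0,1]$, so
\[
|h(x_i)-y_i|^q\le|t_{x_i}-y_i|^q+2V_{x_i},
\]
and averaging yields $R_n(h)\le F(t,z)$. Finally, by \eqref{eq:far}, only $v\in B(x)$ need be examined in \eqref{eq:g}.
\end{proof}

\subsection{Solving the convex program}

Subgradients of the $i$th summand of $F$ are explicit. Write $x=x_i$, and put $q|t_x-y_i|^{q-1}\sgn(t_x-y_i)$ in coordinate $t_x$ (zero if $t_x=y_i$). If $V_x>0$, choose $v\in B(x)$ attaining it, and add $2\sgn(t_x-z_v)$ to coordinate $t_x$ and its negative to coordinate $z_v$. This takes time $O(D)$, and all entries lie in $[-4,4]$. Hence the next lemma applies to \eqref{eq:program}.

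\begin{lemma}\label{lem:descent}
Let $F=\frac1n\sum_{i=1}^nf_i$ on $[0,1]^m$, where $f_i$ is convex and depends only on a given set $I_i$ of at most $D$ coordinates, and every coordinate lies in some $I_i$. Suppose that at any point, a subgradient of $f_i$ supported on $I_i$, with entries in $[-4,4]$, can be found in time $O(D)$. Then a point $\bar u$ with $F(\bar u)\le\min F+\beta$ can be found in time $O(nD^3/\beta^2)$.
\end{lemma}

\begin{proof}
Let $c_j$ be the number of sets $I_i$ containing $j$, so that $\sum_jc_j\le nD$. Put $T=\lceil(4D/\beta)^2\rceil$ and $\alpha_j=1/(4c_j\sqrt T)$. Start at $u^1=0$. In step $\tau=1,\ldots,T$, let $s^\tau$ be the sum of the $n$ subgradients at $u^\tau$, and let $u^{\tau+1}_j$ be $u^\tau_j-\alpha_js^\tau_j$ clipped to $[0,1]$. Each step takes time $O(nD)$. Output $\bar u=\frac1T\sum_{\tau=1}^Tu^\tau$.

Let $w$ minimize $F$. Clipping does not increase the distance to $w_j$, so
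\[
(u^{\tau+1}_j-w_j)^2\le(u^\tau_j-w_j)^2-2\alpha_js^\tau_j(u^\tau_j-w_j)+\alpha_j^2(s^\tau_j)^2 .
\]
Summing over $\tau$, and using $|u^1_j-w_j|\le1$ and $|s^\tau_j|\le4c_j$, we get
\[
\sum_{\tau=1}^T s^\tau_j(u^\tau_j-w_j)\le\frac1{2\alpha_j}+\frac{\alpha_j}2\,T(4c_j)^2=4c_j\sqrt T .
\]
Since $F$ is convex and $s^\tau/n$ is a subgradient of $F$ at $u^\tau$,
\[
F(\bar u)-F(w)\le\frac1{nT}\sum_{\tau=1}^T\langle s^\tau,u^\tau-w\rangle
\le\frac{4\sum_jc_j}{n\sqrt T}\le\frac{4D}{\sqrt T}\le\beta. \qedhere
\]
\end{proof}

\subsection{Correctness and runtime analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm tries every pair $(L,\eps)$ in which $L\in[1,2n]$ is an integer power of $1+\beta$ and $\eps\in(0,9]$ is an integer multiple of $\beta$. For each pair, Lemmas~\ref{lem:repair} and~\ref{lem:descent} produce $h\in\cH_{L,\eps+2\beta}$ with
\begin{equation}\label{eq:erm}
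R_n(h)\le R_n(h')+\beta\qquad\text{for all }h'\in\cH_{L,\eps}.
\end{equation}
It records $(h,L,\eps')$, where $\eps'=\min\{\eps+2\beta,8/a\}$; this triple is admissible because $8/a\ge1$. It returns the recorded triple with the smallest $Q$. There are $O(\beta^{-2}\ln n)$ pairs, each costing $O(nD^3/\beta^2)$, and the nets cost $K^{O(d)}nJ$. The total is $\eta^{-O(d)}n\ln n$.

Now let $(h^*,L^*,\eps^*)$ be admissible. We may assume $L^*\le2n$, since otherwise there is an admissible triple with Lipschitz parameter $1$ that is at least as good. For $\eps^*\ge1$, take $(h^*,1,\eps^*)$ and use (P1). For $\eps^*<1$, take $(0,1,\eps^*)$ and use (P2) with $R_n(0)\le1$.

Consider the pair tried by the algorithm that satisfies
\[
L\le L^*<(1+\beta)L,\qquad \eps^*+\beta\le\eps<\eps^*+2\beta .
\]
If $g^*\in\cH_{L^*}$ is within $\eps^*$ of $h^*$, then $(L/L^*)g^*$ lies in $\cH_L$ and is within $\beta$ of $g^*$. Hence $h^*\in\cH_{L,\eps}$. The triple recorded for this pair has $\eps^*\le\eps'\le\eps^*+4\beta$, so \eqref{eq:erm} and (P1) give
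\[
Q(h,L,\eps')\le R_n(h^*)+\beta+4a(\eps^*+4\beta)+\Phi(L^*,\eps^*)
\le Q(h^*,L^*,\eps^*)+49\beta .
\]
Since $49\beta<\eta$, the theorem follows.
\end{proof}

\section{Lipschitz extension}
\label{sec:ext}

In \cite[Section 4]{GKK}, predictions are made by a separate approximate extension procedure based on nearest-neighbor search. We do not need that procedure, because \eqref{eq:g} already defines the hypothesis on all of $\X$.

\begin{theorem}\label{thm:eval}
The hypothesis $\tilde h$ of Theorem~\ref{thm:main} can be evaluated exactly at any $x\in\X$ in time $\eta^{-O(d)}\ln n$.
\end{theorem}

\begin{proof}
Look for $x$ in $S$ by binary search, and return the stored value if it is there. Otherwise $\tilde h(x)=g(x)$. Compute $B(x)$ by Lemma~\ref{lem:nets} and evaluate \eqref{eq:g} over $v\in B(x)$, which suffices by \eqref{eq:far}.
\end{proof}

\section{Risk bounds}
\label{sec:risk}

Finally, we verify that $Q$ bounds the expected risk. As in \cite{GKK}, the underlying idea is the covering argument of Kolmogorov and Tikhomirov \cite{KT}. We combine it directly with Hoeffding's inequality \cite{Hoeffding}: the mean of $n$ independent $[0,1]$-valued variables falls more than $s>0$ below its expectation with probability at most $e^{-2ns^2}$.

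\begin{theorem}\label{thm:risk}
With probability at least $1-\delta$, simultaneously for all $L\ge1$, all $\eps\in(0,1]$ and all measurable $h:\X\to\R$ uniformly within $\eps$ of a member of $\cH_L$,
\[
R(h)\le R_n(h)+4a\eps+\sqrt{\frac{(4L/\eps)^d\ln(4/\eps)}{n}}+\sqrt{\frac{\ln(1/\delta)}{2n}}\le Q(h,L,\eps).
\]
\end{theorem}

\begin{proof}
For each integer $k\ge1$, fix a Borel partition of $\X$ into at most $\lambda^k$ cells, each inside a ball of radius $2^{-k}$. For each integer $m\ge1$, let $\G_{k,m}$ consist of the functions that are constant on these cells and take values in $\{(j-\frac12)/m:1\le j\le m\}$. Then $|\G_{k,m}|\le m^{\lambda^k}$. By Hoeffding's inequality, each $f\in\G_{k,m}$ violates
\begin{equation}\label{eq:hoeff}
R(f)\le R_n(f)+\sqrt{\frac{\lambda^k\ln(2m)}{n}}+\sqrt{\frac{\ln(1/\delta)}{2n}}
\end{equation}
with probability at most $\delta(2m)^{-2\lambda^k}$. The numbers $\lambda^k$ are distinct integers, all at least $2$, so the probability of any violation is at most
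\[
\delta\sum_{m\ge1}\sum_{k\ge1}(4m)^{-\lambda^k}\le\delta\sum_{m\ge1}2(4m)^{-2}<\delta .
\]

Suppose there is no violation, and let $\|h-g\|_\infty\le\eps$ with $g\in\cH_L$. Choose $k$ with $2L/\eps\le2^k<4L/\eps$, and $m=\lceil1/\eps\rceil\le2/\eps$. On each cell, let $f$ take the allowed value nearest to the value of $g$ at the center of the cell's ball. Then $f\in\G_{k,m}$ and $\|f-g\|_\infty\le L2^{-k}+\frac1{2m}\le\eps$.

Moving a prediction in $[0,1]$ by at most $\eps$ changes its loss by at most $a\eps$; for $q=2$ the change is at most $\eps(2+\eps)$. So the losses of $h$ and $f$ differ pointwise by at most $2a\eps$, and
\[
R(h)-R_n(h)\le R(f)-R_n(f)+4a\eps .
\]
The first inequality of the theorem now follows from \eqref{eq:hoeff}, since $\lambda^k\le(4L/\eps)^d$ and $2m\le4/\eps$. The second follows by comparing terms with \eqref{eq:Phi}, using $\ln\frac4\eps\le2\ln\frac8{a\eps}$ and $1\le4L/\eps\le16q^{3/2}L/(a\eps)$.
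\end{proof}

In particular, the output of Theorem~\ref{thm:main} satisfies $R(\tilde h)\le Q(\tilde h,\tilde L,\tilde\eps)$ with probability at least $1-\delta$. (If $\tilde\eps>1$ this is trivial, as then $Q>1$.)

\appendix
\section{Constructing the nets}
\label{sec:nets}

\begin{proof}[Proof of Lemma~\ref{lem:nets}]
The bound on the list sizes is the packing bound. Since $\X$ has diameter $1$, we may take $N_0=B_0(x)=\{x_1\}$ for all $x$.

Given level $k-1$, put $r=2^{-k}$ and build $N_k$ greedily: scan $S$, and insert $x$ unless an already inserted point is within distance $r$ of it. When $x$ is inserted, record it as a \emph{child} of one point of $N_{k-1}$ within distance $2r$. Such a parent exists and can be found in $B_{k-1}(x)$.

For any $x\in\X$, call the children of the members of $B_{k-1}(x)$ the \emph{candidates} for $x$. At every stage of the scan, each inserted point within distance $Kr$ of $x$ is a candidate, because its parent is within $Kr+2r\le K2^{-(k-1)}$ of $x$. The candidates lie within $(2K+2)r$ of $x$ and have pairwise distances greater than $r$, so there are at most $(8K+8)^d$ of them. Inspecting them decides whether to insert $x$, and inspecting them again after the scan yields $B_k(x)$. Each point thus costs $K^{O(d)}$ time per level. A point outside $S$ needs only the second inspection.
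\end{proof}

\end{document}
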